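# KERNEL REGRESSION FOR STREAMING DATA WITHOUT A CLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted averages of local estimators in which no data block knows how much data came before it. Each block may return any estimator and any positive weight, both possibly random. We assume bounded outputs and a source condition, and work either in the capacity-independent setting or with a fixed kernel of polynomial eigenvalue decay whose space contains the target. For equal-sized blocks, and up to a stretched-exponential number of them, we characterize up to constants the regular learning curves that such averages attain above a floor set by the block size. Among curves that start at the one-block minimax rate, the effective number of blocks at time $t$ can grow like $\log t$ in mean square and like $\log^2 t$ in probability, but not at any larger order. Both gains are attained by kernel ridge regression with random weights and random regularization. It also follows that a rate of Zheng, Sun and Wu for locally tuned ridge regression, optimized in the range where their theorem permits it, cannot be improved by any such average.

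**Keywords.** Learning theory; kernel ridge regression; streaming data; underregularization; lower bounds.

**AMS subject classifications.** 68Q32; 62G08; 68W27.

## 1. Introduction

When data arrive in blocks, a simple way to maintain a predictor is to fit each block once and keep a running average. Averaging reduces variance but leaves bias in place, so each local fit should anticipate the amount of averaging it will undergo. We ask what can be achieved when the local fits have no information about this amount.

Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space $H_K$. Let $\rho$ be a distribution on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. Kernel ridge regression (KRR) on a sample $D$ returns

$$f_{D,\lambda}=\arg\min_{f\in H_K}\Big\{\frac1{|D|}\sum_{(x,y)\in D}(f(x)-y)^2+\lambda\|f\|_K^2\Big\}.$$

Let $D_1,D_2,\dots$ be independent i.i.d. samples from $\rho$ of sizes $n_1,n_2,\dots$, and put $N_t=\sum_{s\le t}n_s$. Zheng, Sun and Wu [17] studied the average $\sum_{s\le t}(n_s/N_t)f_{D_s,\lambda_s}$, called BSD-AKRR, with two tunings. Their Theorem 2.1 uses $\lambda_s=n_s^{-\theta}$ and misses the minimax rate. Their other theorems use $\lambda_s=N_s^{-\theta}$ and can do better. Since these are upper bounds, they leave open whether a better local estimator, or better weights, could replace the knowledge of $N_s$.

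A *clock-free average* is specified by one measurable rule that maps a block and an independent random seed to a pair $(w,f)\in(0,\infty)\times L^2_{\rho_X}$. Applying it to $D_s$ with a fresh seed gives $(w_s,f_s)$, and the predictor is

$$F_t=\frac{W_{t-1}}{W_t}F_{t-1}+\frac{w_t}{W_t}f_t=\frac1{W_t}\sum_{s\le t}w_sf_s,\qquad W_t=\sum_{s\le t}w_s,\tag{1.1}$$

with $W_0=0$ and $F_0=0$. The rule sees its block, including its size, but not $s$ or $N_s$. It need not be linear in the outputs, and it need not have finite moments.

Under the assumptions of Section 2, we prove three things.

(i) For equal-sized blocks, every attainable learning curve obeys an explicit inequality, up to a stretched-exponential horizon and above a floor. For regular curves this inequality is also sufficient, up to a constant.

(ii) Above that floor, random weights let $t$ blocks do the work of $\log t$ blocks in mean square, and of $\log^2t$ blocks in probability, at all times simultaneously. Neither order can be increased.

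(iii) We find the exact clock-free rate over streams with $n_s\ge s^p$, for all $p>0$ in the capacity-independent setting and for large enough $p$ with a fixed kernel.

Section 2 states the results. Section 3 gives bounds for a single local estimator, and Section 4 proves the theorems. Section 5 treats an unending stream of equal-sized blocks with known marginal.

## 2. Assumptions and main results

Write $\|\cdot\|$ for the norm of $L^2_{\rho_X}$, and let $L_Kf=\int K(\cdot,x)f(x)\,d\rho_X(x)$.

**Assumption 2.1.** *We have $K(x,x)\le1$, $|y|\le1$ almost surely, and $f_\rho=L_K^\beta g_\rho$ with $\|g_\rho\|\le1$.*

**Assumption 2.2.** *The admissible problems form one of the following classes.*

(I) *All triples $(X,K,\rho)$ satisfying Assumption 2.1, with $0<\beta\le1$. The rule may depend on $(X,K)$. We put $\alpha=1$.*

(II) *All $\rho$ satisfying Assumption 2.1, with $\frac12\le\beta\le1$, for one fixed kernel and marginal. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $L_K$ satisfy $c_1i^{-1/\alpha}\le\mu_i\le c_2i^{-1/\alpha}$, where $c_1>0$ and $0<\alpha<1$.*

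Class (I) is the setting of [17]. Put

$$\gamma=\frac{\beta}{2\beta+\alpha},$$

so that the usual minimax rate for the squared error is $N^{-2\gamma}$. Constants may depend on $\alpha,\beta,c_1,c_2$. All our lower bounds allow the rule to know $\rho_X$.

Suppose first that all blocks have size $n$. A *curve* is a positive nonincreasing sequence $r=(r_t)$. An average *attains $r$ up to time $T$ in sense $q$* if, for every admissible problem and every $t\le T$,

$$\begin{aligned}&\mathbf P\{\|F_t-f_\rho\|>r_t\}\le\tfrac1{10}&&(q=1,\text{ in probability}),\\&\mathbf E\|F_t-f_\rho\|^2\le r_t^2&&(q=2,\text{ in mean square}).\end{aligned}$$

Define

$$\Sigma_q(T)=\Big(\sum_{t=1}^T\frac{r_t^q}{t}\Big)^{1/q}.$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, let $\log T\le n^{\alpha/3}$. In class (II), suppose also that $r_T\ge n^{-\beta}$. If a clock-free average attains $r$ up to time $T$ in sense $q$, then*

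$$r_T^{\alpha/\beta}\,\Sigma_q(T)^2\ge\frac cn\tag{2.1}$$

*for a constant $c>0$. If $q=2$ and all weights are equal, then $\Sigma_2(T)$ can be replaced by $r_1$.*

Thus accuracy at time $T$ must be paid for by error at earlier times, accumulated on a logarithmic time scale. The next theorem shows that this error can be distributed over time in any regular way.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, let $r$ be a curve with $n^{-\beta}\le r_t\le1$ such that $t^{1/2-\delta}r_t$ is nondecreasing for some $\delta>0$. Suppose that (2.1) holds for all $T$ with some $c>0$. Then a clock-free average attains $Cr$ at all times in sense $q$, where $C$ depends additionally only on $c$ and $\delta$. Its local estimators are $f_s=f_{D_s,\lambda_s}$, and the pairs $(w_s,\lambda_s)$ are i.i.d. and independent of the data.*

A curve prescribed only up to a finite time can be continued as a constant without affecting these hypotheses.

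**Corollary 2.1.** *Under Assumptions 2.1 and 2.2, put $\ell_t=3+\log t$. For each $n$ and $q\in\{1,2\}$, a clock-free average of KRR estimators attains*

$$C\max\big\{(n\ell_t^{2/q})^{-\gamma},\,n^{-\beta}\big\}$$

*at all times in sense $q$.*

*Conversely, fix $C'$ and a nondecreasing sequence $L_t\ge1$. Suppose that for every $T$ there are arbitrarily large $n$ for which a clock-free average attains $C'(nL_t)^{-\gamma}$ up to time $T$ in sense $q$. Then*

$$\liminf_{t\to\infty}L_t/(\log t)^{2/q}<\infty.$$

*If $q=2$ and the weights are equal, then $L_t$ is bounded.*

Up to bounded factors, the mean-square construction is easy to describe. Each block tosses a fair coin until the first head. If this takes $j$ tosses, the block uses $\lambda=(nj)^{-1/(2\beta+\alpha)}$ and receives weight $2^j$.

We now allow unequal blocks.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, let $p>0$ and put*

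$$\nu=\frac p{p+1},\qquad\theta=\frac1{\alpha+2\beta\nu},\qquad\eta=\beta\nu\theta.$$

*Assume $\theta<1$, which is automatic in class (I). There are $c,C>0$, depending also on $p$, with the following properties.*

(a) *On every stream with $n_s\ge s^p$, BSD-AKRR with $\lambda_s=n_s^{-\theta}$ satisfies $\mathbf E\|F_t-f_\rho\|^2\le CN_t^{-2\eta}$.*

(b) *For every clock-free average and every $N$, there are an admissible problem, a stream with $n_s\ge s^p$, and a time $t$ with $N_t\ge N$, such that*

$$\mathbf P\{\|F_t-f_\rho\|^2>cN_t^{-2\eta}\}>\tfrac1{10}.$$

In class (I) the exponent is

$$2\eta=\frac{2\beta p}{(2\beta+1)p+1}.$$

When $\beta\nu\ge\frac16$, our $\theta$ is at most $\frac34$, and [17, Theorem 2.1] gives exactly this exponent. In that range their theorem is therefore optimal among all clock-free averages, even for convergence in probability.

For example, let $\beta=\frac12$ and $p=2$. No clock-free average has an exponent above $\frac25$, whereas [17, Theorem 2.2] with $\theta=\frac12$ gives $\frac5{12}$, up to a logarithm. Here no local ingenuity can replace the use of $N_s$.

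### 2.1. Connections and comparisons with earlier work

The optimal rates for distributed kernel regression in [7, 8, 13, 16] tune the local estimators by the total sample size. Lower bounds for particular local procedures appear in [12] for empirical risk minimizers and in [14] for Bayesian methods.

The closest general lower bound that we know is the integrated bias–variance inequality of Derumigny and Schmidt-Hieber [3] in the Gaussian white noise model. Low [9] treated linear functionals earlier. With equal weights, the mean squared error of (1.1) is the squared bias plus $1/t$ times the variance. The last sentence of Theorem 2.1 is thus a regression counterpart of [3], and we claim no novelty for that principle.

That decomposition does not cover data-dependent weights, which can remove some forms of bias [2], and it says nothing without moments. Corollary 2.1 shows that its conclusion, a bounded gain, is false for general clock-free averages. Theorems 2.1 and 2.2 give the inequality that replaces it.

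Our lower bound starts from an integration by parts in the manner of the van Trees inequality [5]. The random accuracy level in the construction is borrowed from unbiased simulation [11], and the weights are modeled on the St. Petersburg game [4].

## 3. Bounds for local estimators

We write $a\preceq b$ if $a\le Cb$ for a constant of the kind allowed in Section 2, and $a\sim b$ if both directions hold. The Euclidean norm is $|\cdot|$.

Let all blocks have size $n$. Put $a_T=w_T/W_T$ and $\Delta_s=\|f_s-f_\rho\|$. Exchangeability gives $T\,\mathbf Ea_T=1$. We first show that accuracy at earlier times limits the influence of the last block.

**Lemma 3.1.** *If $r$ is attained up to time $T$ in sense $q$, then for every admissible problem*

$$I:=T\,\mathbf E\min\{r_T,a_T\Delta_T\}\preceq\Sigma_q(T).$$

*If $q=2$ and the weights are equal, then $I\le r_1$.*

*Proof.* The last assertion follows from $I\le\mathbf E\Delta_1\le r_1$. In the rest of the proof, $t$ ranges over the numbers $1,2,4,\dots$ not exceeding $T$. Monotonicity gives $\sum_tr_t^q\le2\Sigma_q(T)^q$.

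*The case $q=2$.* For $w>0$, let $m(w)$ be the smallest $m\in\{1,2,4,\dots\}$ with $\mathbf P\{W_m\ge w\}\ge\frac12$. The first $T-1$ blocks contain $k=\lfloor(T-1)/m(w)\rfloor$ disjoint groups of size $m(w)$. Hence

$$\mathbf E\frac w{w+W_{T-1}}\le\mathbf E\frac1{1+\mathrm{Bin}(k,\frac12)}\le\frac2{k+1}\le\frac{2m(w)}T.$$

The left side is also at most one, so

$$T\,\mathbf E\frac w{w+W_{T-1}}\le2+4\sum_{t<T}t\,\mathbf 1\{m(w)>t\}.\tag{3.1}$$

Fix $t<T$, condition on $(w_{t+1},f_{t+1})$, and suppose $m(w_{t+1})>t$. By the definition of $m$ and Chebyshev's inequality, with conditional probability at least $\frac14$ we have both $W_t<w_{t+1}$ and $\|F_t-f_\rho\|\le2r_t$. In that case (1.1) gives

$$\Delta_{t+1}\le2\|F_{t+1}-f_\rho\|+2r_t.$$

At most one block can carry more than half of the total weight, and $F_{t+1}$ is symmetric in the blocks. Therefore

$$\tfrac14\mathbf E\big[\Delta_{t+1}^2\mathbf 1\{m(w_{t+1})>t\}\big]\le\mathbf E\big[\mathbf 1\{w_{t+1}>W_t\}(2\|F_{t+1}-f_\rho\|+2r_t)^2\big]\le\frac{16r_t^2}{t+1}.$$

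Together with (3.1), this gives $T\,\mathbf E[a_T\Delta_T^2]\le2r_1^2+256\sum_tr_t^2$. The Cauchy–Schwarz inequality and $T\,\mathbf Ea_T=1$ finish this case.

*The case $q=1$.* Choose $z_t>0$ with $\mathbf P\{W_t\le z_t\}\ge0.9$ and $\mathbf P\{W_t\ge z_t\}\ge0.1$. The i.i.d. vectors $Z_s=w_s(f_s-f_\rho)$ satisfy

$$\mathbf P\Big\{\Big\|\sum_{s\le t}Z_s\Big\|\le r_tz_t\Big\}\ge0.8.$$

Lévy's inequality [6, Proposition 2.3] states that $\mathbf P\{\max_s\|Y_s\|>x\}\le2\mathbf P\{\|\sum_sY_s\|>x\}$ for independent symmetric vectors. For an independent copy $(Z_s')$ it yields

$$\mathbf P\{\max_{s\le t}\|Z_s-Z_s'\|>2r_tz_t\}\le2(1-0.8^2)=0.72.$$

Thus $\mathbf P\{\|Z_1-Z_1'\|>2r_tz_t\}\le-\log(0.28)/t$. Since $\|Z_1'\|\le r_1z_1$ with probability at least $0.8$, the variable $Y=(\|Z_T\|-r_1z_1)_+$ satisfies

$$\mathbf P\{Y>2r_tz_t\}\le2/t.\tag{3.2}$$

Put $U_t=\min\{r_T,2r_tz_t/W_{T-1}\}$, which is independent of $Y$, and let $t^*$ be the largest value of $t$. Considering the first $t$ with $Y\le2r_tz_t$, we get

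$$\min\{r_T,a_T\Delta_T\}\le2U_1+\sum_{t\ge2}U_t\mathbf 1\{Y>2r_{t/2}z_{t/2}\}+r_T\mathbf 1\{Y>2r_{t^*}z_{t^*}\}.$$

By (3.2), $I\le4r_T+4\sum_t(T/t)\,\mathbf EU_t$.

Let $k=\lfloor(T-1)/t\rfloor$, so that $T/t\le k+1$. Grouping the blocks again, the Chernoff bound gives $\mathbf P\{W_{T-1}<kz_t/20\}\le e^{-k/80}$. Consequently

$$(T/t)\,\mathbf EU_t\le80r_t+r_T(k+1)e^{-k/80},$$

and this also holds when $k=0$. Distinct values of $t$ give distinct values of $k$. Summation gives $I\preceq\sum_tr_t+r_T\preceq\Sigma_1(T)$. ∎

Next we show that learning many coordinates requires a large influence. In class (I), put $\mu_i=1/i$. In both classes, put $\varepsilon=\mu_1^\beta/60$.

**Proposition 3.1.** *Suppose that $r$ is attained up to time $T$ in sense $q$ and that $r_T\le\varepsilon$. Let $d$ be the largest integer with $\mu_d^\beta\ge60r_T$. Then*

$$d\preceq\Sigma_q(T)\min\Big\{\sqrt{nd}+\sqrt{n\ell_T}+\frac{\ell_T}{\sqrt{\mu_d}},\ \frac n{\sqrt{\mu_d}}\Big\}.\tag{3.3}$$

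*If $q=2$ and the weights are equal, then $\Sigma_2(T)$ can be replaced by $r_1$.*

*Proof.* In class (I), take $X=\{1,\dots,d\}$, the uniform marginal, $K(i,j)=\mathbf 1\{i=j\}$ and $\phi_i=\sqrt d\,\mathbf 1_{\{i\}}$. Then $L_K=\mu_dI$. In class (II), let $\phi_1,\dots,\phi_d$ be the leading orthonormal eigenfunctions of $L_K$. In both cases $\Phi=(\phi_1,\dots,\phi_d)$ satisfies $|\Phi(x)|^2\le1/\mu_d$ almost everywhere.

Put $h=30r_T\le\mu_d^\beta/2$. For $u\in[-h/\sqrt d,h/\sqrt d]^d$, let $f^u=\sum_iu_i\phi_i$. Its source norm is at most $h\mu_d^{-\beta}\le\frac12$. Moreover $|f^u|\le h\le\frac12$ in class (I), and $|f^u|\le h/\sqrt{\mu_d}\le\frac12$ in class (II). Giving $y=\pm1$ the conditional probabilities $(1+yf^u(x))/2$ therefore defines an admissible problem. Let $u$ be uniformly distributed on the cube.

Let $\Pi$ be the metric projection of $L^2_{\rho_X}$ onto the centered ball of radius $h$ in the span of the $\phi_i$. Let $\hat u_t$ be the coefficient vector of $\Pi F_t$. In either sense $q$ we have $\mathbf E|\hat u_T-u|\le r_T+2h/10=7h/30$. Since $|u|\le h$ and $\mathbf E|u|^2=h^2/3$,

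$$\mathbf E\langle u,\hat u_T\rangle\ge h^2/10.\tag{3.4}$$

The score of the last block is

$$S=\sum_{(x,y)\in D_T}\frac{y\,\Phi(x)}{1+yf^u(x)}.$$

Given $u$, it is centered and independent of $\hat u_{T-1}$. The likelihood is a polynomial in $u$, and $\hat u_T$ is bounded and symmetric in the blocks. Hence

$$\partial_{u_i}\mathbf E_u\hat u_{T,i}=T\,\mathbf E_u[\hat u_{T,i}S_i]=T\,\mathbf E_u[(\hat u_{T,i}-\hat u_{T-1,i})S_i].$$

Integration by parts gives $\mathbf E[u_ig(u)]=\frac12\mathbf E[(h^2/d-u_i^2)\,\partial_{u_i}g(u)]$ for smooth $g$. Applying this to each coordinate in (3.4), we obtain

$$d/5\le T\,\mathbf E\big[|\hat u_T-\hat u_{T-1}|\,|S|\big].\tag{3.5}$$

The map $\Pi$ is an orthogonal projection followed by a radial retraction. It is $1$-Lipschitz, and $\|\Pi((1-a)F)-\Pi F\|\le ah$ for $0\le a\le1$. By (1.1) and $\|f_T\|\le\Delta_T+h$,

$$|\hat u_T-\hat u_{T-1}|\le\min\{2h,a_T\Delta_T\}+2ha_T.$$

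Lemma 3.1 now gives, for every $u$,

$$T\,\mathbf E_u|\hat u_T-\hat u_{T-1}|\le60I+60r_T\preceq\Sigma_q(T).$$

Suppose that $\Lambda$ satisfies $\mathbf E_u(|S|-\Lambda)_+\le\Lambda/T$ for every $u$. Splitting $|S|$ at $\Lambda$ in (3.5), and using $|\hat u_T-\hat u_{T-1}|\le2h$ on the excess, gives $d\preceq\Lambda\Sigma_q(T)$.

The summands of $S$ have norm at most $M=2/\sqrt{\mu_d}$ and covariance at most $\frac43I$. Thus $\Lambda=nM$ is one valid choice. For another, we use Talagrand's inequality in Bousquet's form [1]. It implies that a sum $S$ of $n$ i.i.d. centered vectors, of norm at most $M$ and covariance at most $\sigma^2I$, satisfies

$$\mathbf P\{|S|>\psi(x)\}\le e^{-x},\qquad\psi(x)=2\sigma\sqrt{nd}+\sigma\sqrt{2nx}+2Mx.$$

Since $\psi(\ell_T+x)\le(1+x)\psi(\ell_T)$, integrating this tail shows that $\Lambda=\psi(\ell_T)$ is also valid. The two choices give (3.3). For equal weights, use $I\le r_1$ and $r_T\le r_1$. ∎

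For the constructions we need the bias and variance of KRR down to $\lambda=1/n$. We use the leave-one-out method of [15, 13] and a trace estimate from [10].

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2, if $|D|=n$ and $1/n\le\lambda\le1$, then*

$$\|\mathbf Ef_{D,\lambda}-f_\rho\|\le2\lambda^\beta,\qquad\mathbf E\|f_{D,\lambda}-\mathbf Ef_{D,\lambda}\|^2\preceq\lambda^{-\alpha}/n.\tag{3.6}$$

*Proof.* Put $\tau=n\lambda\ge1$, $A=\sum_{i\le n}K_{x_i}\otimes K_{x_i}$ and $G=(A+\tau I)^{-1}$. Let $f^0$ be the KRR fit to the noise-free outputs $f_\rho(x_i)$. It is the conditional mean of $f_{D,\lambda}$ given the inputs.

*Variance.* Take $n+1$ observations with Gram matrix $\mathbf K$. On any subset, consider the fit that minimizes the sum of squared residuals plus $\tau\|f\|_K^2$. The full fit has residual vector $e=B\mathbf y$, where $B=(I+\mathbf K/\tau)^{-1}$.

Let $e^J$ be the vector of residuals on $J$ of the fit that omits $J$. Replacing the outputs on $J$ by the predictions of that fit shows that $e_J=B_{JJ}e^J$. Also

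$$B_{JJ}\ge(I+\mathbf K_{JJ}/\tau)^{-1}\ge(1+|J|/\tau)^{-1}I.$$

For $j\ne l$ it follows that

$$|e_j^{\{j\}}|\le2|e_j|,\qquad\big(e_j^{\{j\}}-e_j^{\{j,l\}}\big)^2=\big(B_{jl}e_l^{\{j,l\}}/B_{jj}\big)^2\le36B_{jl}^2(e_j^2+e_l^2).\tag{3.7}$$

Since $B^2\le B$, we have $\sum_{l\ne j}B_{jl}^2\le1-B_{jj}\le1/\tau$. The Efron–Stein inequality and exchangeability give

$$\mathbf E\|f_{D,\lambda}-\mathbf Ef_{D,\lambda}\|^2\le\frac1{n+1}\mathbf E\sum_{j\ne l}\big(e_j^{\{j\}}-e_j^{\{j,l\}}\big)^2\le\frac{72\,\mathbf E|e|^2}{(n+1)\tau}.\tag{3.8}$$

As $|e|^2\le n+1$, this settles class (I).

In class (II), noise-free outputs give $|e|^2\le\tau\|f_\rho\|_K^2\le\tau$, so $f^0$ has variance at most $72/n$. The noise contributes at most $\mathbf E\operatorname{Tr}(L_KG)$. Let $A_+$ be the analogue of $A$ for $n+1$ points. As in [10, Lemma 2], the Sherman–Morrison formula, exchangeability and concavity give

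$$\mathbf E\operatorname{Tr}(L_KG)\le\frac2{n+1}\mathbf E\operatorname{Tr}\big(A_+(A_++\tau I)^{-1}\big)\le\frac2n\sum_i\frac{\mu_i}{\mu_i+\lambda}\preceq\frac{\lambda^{-\alpha}}n.$$

*Bias.* If $\beta\le\frac12$, apply (3.7) to noise-free outputs:

$$\mathbf E\|f^0-f_\rho\|^2\le\frac{4\,\mathbf E|e|^2}{n+1}\le4\inf_{f\in H_K}\{\|f-f_\rho\|^2+\lambda\|f\|_K^2\}\le4\lambda^{2\beta}.$$

Jensen's inequality gives the claim.

If $\beta\ge\frac12$, the bias is $-Rf_\rho$, where $R=\mathbf E[\tau G]$. For $v\in H_K$,

$$\langle v,\tau Gv\rangle_K=\min_{\mathbf c\in\mathbb R^n}\Big\{\Big\|v-\sum_ic_iK_{x_i}\Big\|_K^2+\tau|\mathbf c|^2\Big\}.$$

Choose $c_i=g(x_i)$ with $g=(nL_K+2\tau I)^{-1}v$. Taking expectations,

$$\langle v,Rv\rangle_K\le\|v-nL_Kg\|_K^2+n(1+\tau)\|g\|^2\le2\lambda\langle v,(L_K+2\lambda I)^{-1}v\rangle_K.$$

Thus $R^{1/2}L_K^a$ has operator norm at most $(2\lambda)^a$ on $H_K$ for $0\le a\le\frac12$. Writing $f_\rho=L_K^{\beta-1/2}v$ with $\|v\|_K\le1$, we obtain $\|Rf_\rho\|=\|L_K^{1/2}RL_K^{\beta-1/2}v\|_K\le(2\lambda)^\beta$. ∎

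## 4. Learning rates of clock-free averages

*Proof.* **(Proof of Theorem 2.1.)** If $r_T>\varepsilon n^{-\gamma}$, the claim follows from $\Sigma_q(T)\ge r_1\ge r_T$ and $2+\alpha/\beta=1/\gamma$.

Otherwise Proposition 3.1 applies, with $d\sim r_T^{-\alpha/\beta}$ and $\mu_d\sim r_T^{1/\beta}$. We have

$$d\succeq n^{\alpha/(2\beta+\alpha)}\ge n^{\alpha/3}\succeq\ell_T.$$

Moreover $nd\mu_d\succeq n^\alpha\succeq\ell_T^2$. In class (I) this holds because $d\mu_d=1$, and in class (II) because $d\mu_d\sim\mu_d^{1-\alpha}$ and $\mu_d\succeq1/n$. The minimum in (3.3) is therefore $\preceq\sqrt{nd}$. Hence $\Sigma_q(T)^2\succeq d/n$, which is (2.1). The equal-weight case is identical. ∎

*Proof.* **(Proof of Theorem 2.2.)** For $j\ge0$ define

$$\varrho_j=r_{2^j},\qquad\xi_j=\sum_{i=0}^j\varrho_i^q,\qquad b=\frac{4\beta}{q\alpha},$$

and

$$\omega_j=2^j\varrho_j^q\xi_j^b,\qquad\lambda(j)=\max\Big\{\frac1n,\Big(\frac c{n\xi_j^{2/q}}\Big)^{1/\alpha}\Big\}.$$

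Each block independently draws a level $J_s\ge0$ with $\mathbf P\{J_s\ge j\}=2^{-j}$. It returns $w_s=\omega_{J_s}$ and $f_s=f_{D_s,\lambda(J_s)}$. The regularity of $r$ makes $\omega_j$ nondecreasing.

Since $\Sigma_q(2^k)^q\le\xi_k$, inequality (2.1) and $\varrho_k\ge n^{-\beta}$ give

$$\lambda(j)^{2\beta}\le\varrho_k^2\max\{1,(\xi_k/\xi_j)^b\}\qquad\text{for all }j,k.\tag{4.1}$$

In particular $\lambda(j)\le1$. Fix $t$, and choose $k$ with $2^k\le t<2^{k+1}$. Then $\varrho_k\le2r_t$. Put $\pi_s=w_s/W_t$. By Proposition 3.2 and convexity,

$$\mathbf E\big[\|F_t-f_\rho\|^2\mid J_1,\dots,J_t\big]\preceq\sum_{s\le t}\pi_s\lambda(J_s)^{2\beta}+\sum_{s\le t}\pi_s^2\xi_{J_s}^{2/q}.\tag{4.2}$$

*Step 1: the total weight.* We claim that

$$\mathbf E(\omega_0+W_{t-1})^{-2}\preceq(2^k\xi_k^{b+1})^{-2}.\tag{4.3}$$

For $t=1$ this holds because $\omega_0=\xi_0^{b+1}$. For $t\ge2$, let $M_i$ count the indices $s<t$ with $J_s\ge i$. Let $\hat k$ be the largest $j\le k$ such that $M_i\ge2^{-i-1}(t-1)$ for all $i\le j$. It exists because $M_0=t-1$. With $\omega_{-1}=0$, summation by parts gives

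$$W_{t-1}\ge\sum_{i\le\hat k}(\omega_i-\omega_{i-1})M_i\ge\frac{t-1}4\sum_{i\le\hat k}\varrho_i^q\xi_i^b\ge\frac{(t-1)\,\xi_{\hat k}^{b+1}}{4(b+1)}.$$

Monotonicity of $r$ gives $\xi_k\le(1+k-\hat k)\xi_{\hat k}$. For $1\le i\le k$, the Chernoff bound for $M_{k-i+1}$ gives $\mathbf P\{k-\hat k=i\}\le\exp(-2^i/32)$. Thus $k-\hat k$ has uniformly bounded moments of every order, and (4.3) follows.

Consequently

$$\mathbf E[\pi_t^2\mid J_t=j]\preceq\min\{1,x_j^2\},\qquad x_j=2^{j-k}\frac{\varrho_j^q}{\xi_k}\Big(\frac{\xi_j}{\xi_k}\Big)^b.\tag{4.4}$$

Note also that $t\,\mathbf P\{J_t=j\}\le2^{k-j}$.

*Step 2: bias.* By (4.1), (4.4) and $\sum_s\pi_s=1$, the first sum in (4.2) has expectation

$$\preceq\varrho_k^2+\varrho_k^2\sum_{j\le k}2^{k-j}x_j(\xi_k/\xi_j)^b=2\varrho_k^2.$$

*Step 3: variance.* Level $j$ contributes at most a constant times

$$V_j=2^{k-j}\xi_j^{2/q}\min\{1,x_j^2\}$$

to the expectation of the second sum. For $j\le k$, using $\varrho_j^q\le\xi_j\le\xi_k$, we get

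$$V_j\le2^{j-k}\varrho_j^2\le2^{-2\delta(k-j)}\varrho_k^2.$$

These levels contribute $\preceq\varrho_k^2$ in total.

For the higher levels put $m=\varrho_k^q/\xi_k\le1$. Since $\xi_{k+i}\le(1+im)\xi_k$,

$$V_{k+i}\le\xi_k^{2/q}(1+im)^{2b+2}\min\{2^{-i},2^im^2\}.\tag{4.5}$$

Suppose $q=2$, and put $i_0=\log_2(1/m)$. The minimum in (4.5) equals $m2^{-|i-i_0|}$, and $im\le1+|i-i_0|$. Hence $\sum_{i\ge1}V_{k+i}\preceq\xi_km=\varrho_k^2$. This proves the mean-square bound.

Suppose $q=1$. Then (4.5) gives $V_{k+i}\preceq\varrho_k^2$ for $i\le5$. Let $\mathcal A$ be the event that none of $J_1,\dots,J_t$ exceeds $k+5$. Its complement has probability at most $t2^{-k-6}\le\frac1{32}$, and we have shown that $\mathbf E[\|F_t-f_\rho\|^2\mathbf 1_{\mathcal A}]\preceq r_t^2$. Markov's inequality completes the proof. ∎

*Proof.* **(Proof of Corollary 2.1.)** The curve $r_t=\max\{(n\ell_t^{2/q})^{-\gamma},n^{-\beta}\}$ is at most one, and $t^{1/3}r_t$ is nondecreasing. Since $\sum_{t\le T}1/t\ge\ell_T/3$,

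$$r_T^{\alpha/\beta}\Sigma_q(T)^2\ge r_T^{1/\gamma}(\ell_T/3)^{2/q}\ge\frac1{9n}.$$

Thus Theorem 2.2 applies.

For the converse, fix $T$. Since $\gamma<\beta$, Theorem 2.1 applies for all large $n$. Using $\gamma\alpha/\beta=1-2\gamma$, it gives

$$L_T^{-(1-2\gamma)}\Big(\sum_{t\le T}\frac{L_t^{-q\gamma}}t\Big)^{2/q}\ge c',$$

with $c'>0$ independent of $T$. If $L_t/(\log t)^{2/q}\to\infty$, the sum is $o((\log T)^{1-2\gamma})$ and the left side tends to zero, a contradiction. For equal weights and $q=2$, the sum is replaced by its first term, so $L_T$ is bounded. ∎

*Proof.* **(Proof of Theorem 2.3.)** (a) By Proposition 3.2, the variance of $F_t$ is

$$\preceq N_t^{-2}\sum_{s\le t}n_s^{1+\alpha\theta}\le N_t^{\alpha\theta-1}=N_t^{-2\eta}.$$

By Jensen's inequality and $N_t\succeq t^{p+1}$, its bias is

$$\preceq\sum_{s\le t}\frac{n_s}{N_t}n_s^{-\beta\theta}\le(t/N_t)^{\beta\theta}\preceq N_t^{-\eta}.$$

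(b) Take a large $n\ge N$, and put $n_s=\max\{n,\lceil s^p\rceil\}$ and $T=\lfloor n^{1/p}\rfloor$. The first $T$ blocks have size $n$. If (b) fails with $c=c_0^2$, the average attains $r_t=c_0(nt)^{-\eta}$ up to time $T$ in probability.

Here $r_T\sim c_0n^{-\beta\theta}$ and $\Sigma_1(T)\preceq c_0n^{-\eta}$. Since $\theta<1$, Theorem 2.1 applies for large $n$ and yields

$$n^{-1}\preceq c_0^{2+\alpha/\beta}n^{-\alpha\theta-2\eta}=c_0^{2+\alpha/\beta}n^{-1}.$$

This is false for a sufficiently small constant $c_0$. ∎

## 5. An unending stream of equal-sized data blocks

An example in [17, Section 5] shows that BSD-AKRR can fail to converge when the block size is fixed. In that example the local estimators stay biased however small $\lambda$ is. Knowledge of the marginal removes this obstacle, and so isolates the cost of having no clock.

**Theorem 5.1.** *Consider class (I), fix the block size $n$, and allow the rule to use $\rho_X$. For $q\in\{1,2\}$, a clock-free average attains $C(n\ell_t^{2/q})^{-\gamma}$ at all times in sense $q$. No curve with $r_t=o((\log t)^{-2\gamma/q})$ is attained at all times in that sense. With equal weights, no curve tending to zero is attained at all times in mean square.*

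*Proof.* Use the local estimator

$$(L_K+\lambda I)^{-1}\frac1n\sum_{(x,y)\in D}yK_x.$$

For every $\lambda>0$, its bias is at most $\lambda^\beta$ and its variance is at most $1/(n\lambda)$. In the proof of Theorem 2.2 we may therefore delete the term $1/n$ from $\lambda(j)$. That term was the only reason for requiring $r_t\ge n^{-\beta}$. The calculation in the proof of Corollary 2.1 then gives the upper bound.

For the lower bound, suppose that $r_t\to0$. For all large $T$, the second term of the minimum in (3.3) gives $d\preceq n\sqrt d\,\Sigma_q(T)$, that is,

$$r_T^{1/\beta}\Sigma_q(T)^2\succeq n^{-2}.$$

If $r_t=o((\log t)^{-2\gamma/q})$, the left side tends to zero, as in the proof of Corollary 2.1. With equal weights and $q=2$, we have instead $r_T^{1/\beta}r_1^2\succeq n^{-2}$, which contradicts $r_T\to0$. ∎

For an unknown marginal, our results do not determine which curves below the floor $n^{-\beta}$ are attainable.
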